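# Challenge-Based Federated Reasoning: Optimal Round Complexity without Trusted Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated reasoning, a server solves multi-step problems by prompting clients that hold private demonstrations. The reliable client can change from step to step, and the server does not know which one it is. Existing theory for this setting treats linear models and omits the reasoning steps. We determine the round complexity for black-box clients under two behavioral conditions, which empirical risk minimizers over arbitrary, unknown VC classes satisfy. With $L$ clients, recovering $T$-step traces on all but an $\epsilon$ fraction of queries takes $\Theta(T+\log(L/\epsilon))$ rounds. Our protocols use no uncertainty reports. They challenge each client's own answers and record which answers survive. For single-step binary questions, the minimax error after $K\ge\log_2L$ rounds is $(1-O(K/L))\,L2^{-K-1}$ when $L$ is a power of two, apart from a vanishing statistical term. With noisy labels, the minimax excess error is $\Theta(\sqrt{\log L/K})$. Finally, every protocol that broadcasts one common context per round, as existing frameworks do, needs $\Omega(L)$ rounds.

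## 1 Introduction

A long derivation may need knowledge that no single organization has. One client may be able to supply the first step and another the second, while each fails on the whole problem. Federated in-context learning (Wang et al., 2025) and its extension to reasoning, FERA (Wang et al., 2026), combine such clients without moving data or parameters. A server sends demonstrations, collects answers to its own queries, and repeats.

FERA identifies the main obstacle: reliability depends on the query, and a client outside its domain can be confidently wrong. It weights clients by token entropy and broadcasts the aggregated answers as the next context. Its theorem concerns linear self-attention clients with one shared Gaussian query distribution and no intermediate steps, and its error bound does not depend on the number of rounds. The following question is therefore open.

> If every reasoning step is known to some client, but the server cannot tell which, can it recover the correct reasoning by prompting alone, and in how many rounds?

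We answer it with matching upper and lower bounds. Our contributions are:

- **One reliable client per query is enough.** *Dispute halving* has error $O(L2^{-K})$ after $K$ rounds, even when all the other clients start from the same wrong answer. It also tolerates adversarial clients (Theorem 4.1).
- **Depth and trust contribute additively.** Settling the steps one at a time would take $O(T\log(LT/\epsilon))$ rounds. *Retention beam search* takes $3T+O(\log(LT/\epsilon))$ rounds with polynomial communication (Theorem 4.2).
- **Noise can be handled.** With arbitrary label noise, the server competes with any hypothesis common to the clients' classes at rate $\sqrt{\log L/K}$ for a fixed answer set (Theorem 4.3).
- **These rates are optimal, and broadcasting is exponentially slower.** The single-step lower bounds hold even if clients report exact confidence margins (Section 5).

## 2 Related Work

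Wang et al. (2025, 2026) analyze linear self-attention, and the earlier paper leaves nonlinear models open. Federated distillation has a similar interface. For kernel regression, Afonin and Karimireddy (2022) show that natural protocols degrade under heterogeneity, and Park et al. (2024) obtain nearly minimax rates using public inputs. Kovalchuk et al. (2025) analyze one distillation phase, with an error floor set by the aggregated teacher. Rachmut et al. (2026) prove contraction under expansion and convexity conditions, assuming that pseudo-labels are mostly correct. In a standard model of multi-agent debate, belief in the correct answer is a martingale, so interaction gives no expected gain (Choi et al., 2025).

The closest technique is Rejectron (Goldwasser et al., 2020). It asks an empirical risk minimizer to contradict its own test predictions and abstains wherever this succeeds, using $O(1/\epsilon)$ calls. Our challenges and holders come from this idea. Running it separately at each client gives an $O(L/K)$ error bound for single-step queries. What is new here is the coordination of weights across clients and steps, and the matching lower bounds. Appendix A credits further ideas.

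## 3 Preliminaries

**Notation.** The server has $M$ queries, and reasoning steps lie in an arbitrary set $\mathcal A$. An *item* $u=(m,s_{1:t})$ is a query together with a partial trace of length $0\le t<T$. An unknown function $y$ gives the correct next step $y(u)$ of every item. Iterating $y$ from the empty trace gives a query's *correct trace*. The error $\mathrm{err}$ is the fraction of queries whose output differs from the correct trace. When $T=1$, items are queries and we write $y_m$.

**Server-side interface.** In each round the server lists finitely many items and sends client $i$ a *context* $C^i$. This is a finite set of demonstrations $(u,a)$ on listed items, with real weights $C^i(u,a)$. The client returns an answer $v^i(u)$ for each listed item. The *score* of a reply is
$$C(v)=\sum_u C(u,v(u)).$$
A negative weight marks a counterexample. For finite $\mathcal A$, adding a constant to $C(u,\cdot)$ shifts all scores equally, so positive weights suffice.

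**Client-side behavior.** We place no condition on architectures. In the noiseless case we assume the following.

**Assumption 3.1.** At most $f$ clients behave arbitrarily. The rest are called honest.

- *Persuadability.* Every reply $v$ of an honest client to a context $C$ satisfies $C(v)\ge C(y)$.
- *Coverage.* All but $\gamma M$ queries are *covered*: each item on the correct trace has $f+1$ honest clients that answer it correctly whenever it is listed.

Persuadability does not require a client to recognize the truth. A client that blindly follows its context satisfies it.

In the noisy case we take $T=1$. Each query has a hidden source $I_m\in[L]$ and a hidden label $y_m$. Let $E_i(v)=\#\{m:I_m=i,\ v_m\ne y_m\}$.

**Assumption 3.2.** There is a reference $a^*\in\mathcal A^M$ such that, in every round,
$$\sum_i\big[E_i(v^i)-C^i(v^i)\big]\le\sum_i\big[E_i(a^*)-C^i(a^*)\big]+\gamma M .$$

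**Client-side data.** Both assumptions follow from a standard statistical model. Client $i$ holds $N$ samples from an arbitrary distribution $P_i$. Independently for each $m$, the source is $I_m=i$ with probability $\lambda_i>0$, and the query and its label are then drawn from $P_i$.

An *ERM client* has a class $\mathcal H_i$, unknown to the server. It answers with a minimizer over $\mathcal H_i$ of
$$M\lambda_i\widehat R_i(h)-C(h),\tag{1}$$
where $\widehat R_i$ is its empirical error rate. Let $d$ bound the VC dimension of each loss class $\{(q,a)\mapsto\mathbf 1[h(q)\ne a]:h\in\mathcal H_i\}$, and put $\bar d=d+\log(2L/\delta)$.

**Proposition 3.3.** Let $T=1$ and $h^*\in\bigcap_i\mathcal H_i$. With probability at least $1-\delta$, the following hold for every $K$-round protocol.

(a) If $h^*$ has zero error on every $P_i$, and each $C^i$ has total absolute weight below $M\lambda_i/N$, then Assumption 3.1 holds with $f=0$ and $\gamma=O\big(K\bar d\log(2MN)\,(1/N+L/M)\big)$.

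(b) Assumption 3.2 holds with $a^*$ given by $h^*$ and $\gamma=O\big(\sqrt{\bar d/N}+\sqrt{L\bar d/M}\big)$.

Our noiseless protocols are unaffected by rescaling contexts, so they can meet the weight condition in (a). For $T>1$, suppose that at each depth the items on correct traces are sampled from some mixture of the $P_i$. A union bound over depths then gives (a), with $\delta$ replaced by $\delta/T$ in $\bar d$ and with $\gamma$ multiplied by $T$.

## 4 Challenge-Based Federated Reasoning

A client is a *holder* of $a$ at item $u$ if it has answered $a$ every time $u$ was listed. Let $n(u,a)$ be the number of holders. To *challenge* a holder with weight $w\ge0$ is to set $C^i(u,a)=-w$. By persuadability, an honest client withdraws at least as much challenged weight as it had on wrong answers. It may withdraw correct answers and keep wrong ones, so the weights must make either outcome useful.

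### 4.1 Dispute Halving

Put $x(u,a)=(n(u,a)-f)_+$, and call $a$ *live* at $u$ if $x(u,a)>0$. Define
$$\phi(u)=\Big(\sum_{\{a,b\}:\,a\ne b}x(u,a)\,x(u,b)\Big)^{1/2}.$$
For $f=0$, $\phi(u)^2$ counts the pairs of holders that disagree.

**Algorithm 1** ($T=1$).

1. In round 1, list all queries with empty contexts.
2. In each later round, list them again. At each $u$ with $\phi(u)>0$, challenge every holder of every live answer $a$ with weight
$$w(u,a)=\frac{\sum_{b\ne a}x(u,b)}{2\phi(u)}.$$
3. For each query, output a uniformly random live answer, or anything if there is none.

### 4.2 Retention Beam Search

Waiting for each step to settle costs logarithmically many rounds per step. Expanding every proposed step creates exponentially many items. We instead extend the partial traces whose steps retained the largest share of their holders in the latest round. A correct step always keeps a holder, which limits how often its retention rate can be small.

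**Algorithm 2** ($f=0$, beam width $B=6LT/\epsilon$). Initially the $M$ items with empty traces are *open*. All open items are listed in every round.

1. For $k=1,\dots,3T$:
   - At each previously listed item $u$, challenge every holder of $a$ with weight $S_{k-1}(u)/n_{k-1}(u,a)$.
   - From the new counts, compute
   $$\pi_k(u,a)=\frac{n_k(u,a)}{n_{k-1}(u,a)},\qquad \sigma_k(u)=\sum_a\pi_k(u,a),$$
   $$\rho_k(u,a)=\frac{\pi_k(u,a)}{\sigma_k(u)},\qquad S_k(u)=S_{k-1}(u)\,\sigma_k(u).$$
   Here $0/0=0$. For a newly listed item use $n_{k-1}(u,\cdot)=L$ and $S_{k-1}(u)=1$.
   - If $k<3T$, consider each unopened item $(m,s_{1:t})$ whose parent $(m,s_{1:t-1})$ is open. Open it if its *priority* $\prod_{j=0}^{t-1}\rho_k\big((m,s_{1:j}),s_{j+1}\big)$ is at least $1/B$.
2. Run step 2 of Algorithm 1 on all open items for $\lceil2\log_2B\rceil$ rounds.
3. For each query, follow the unique live answers from the empty trace. Output anything if this fails.

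### 4.3 Hedged Challenges

With noisy labels, one withdrawal should not eliminate an answer. The server therefore learns its challenge weights, separately for each query.

**Algorithm 3** ($T=1$). Let $J=\min\{|\mathcal A|,K\}$ and $\eta=\sqrt{2\ln(LJ)/K}$. For each query $m$, start with the uniform distribution $p_{1,m}$ on $[L]\times[J]$. A pair $e=(i,j)$ is *active* if client $i$ gave at least $j$ distinct answers to $m$ in earlier rounds. In that case $a_m(e)$ denotes the $j$-th of them. In round $k$:

1. Set $C^i(m,a_m(e))=-p_{k,m}(e)$ for each active $e=(i,j)$.
2. Choose $\hat a_{k,m}\in\arg\min_a\sum_iC^i(m,a)$, and collect the replies.
3. Set $G_{k,m}(e)=\mathbf 1[v^i_m=a_m(e)]-\mathbf 1[\hat a_{k,m}=a_m(e)]$ for active $e=(i,j)$, and $G_{k,m}(e)=0$ otherwise.
4. Update $p_{k+1,m}(e)\propto p_{k,m}(e)\exp(\eta G_{k,m}(e))$.

Output $\hat a_k$ for a uniformly random $k\in[K]$.

### 4.4 Theoretical Analysis

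The proofs are in Appendix B.

**Theorem 4.1.** Let $\Lambda=L\sqrt{(1-1/|\mathcal A|)/2}$. Under Assumption 3.1, after $K$ rounds Algorithm 1 satisfies
$$\mathbb E\,\mathrm{err}\le\Lambda\,2^{-K}+\big(1+f\sqrt L/4\big)\gamma .$$

**Theorem 4.2.** Let $0<\epsilon<1$. Under Assumption 3.1 with $f=0$, Algorithm 2 has $\mathrm{err}\le\epsilon+\gamma$. It uses
$$3T+\big\lceil2\log_2(6LT/\epsilon)\big\rceil$$
rounds and lists at most $18LT^2/\epsilon$ items per query in each round.

**Theorem 4.3.** Under Assumption 3.2, Algorithm 3 satisfies
$$\mathbb E\,\mathrm{err}\le\mathrm{err}(a^*)+\sqrt{\frac{2\ln(LJ)}K}+\frac1K+\gamma .$$

In all three bounds, the clients' models and data enter only through $\gamma$. Theorem 4.2 applies even when every client's own trace is wrong, so that no selection among complete traces could succeed.

> **Robustness.** The threshold $f+1$ in Theorem 4.1 cannot be lowered. If $f$ honest clients insist on one answer, $f$ adversaries insist on another, and the rest follow their contexts, the server cannot tell the two sides apart. Persuadability can be weakened. For $f=0$, if clients withdraw at least $\kappa$ times their wrong challenged weight, where $0<\kappa\le1$, Algorithm 1 contracts by $1-\kappa/2$ per round instead of $1/2$.

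## 5 Lower Bounds

We address three questions. The proofs are in Appendix C.

### 5.1 Can better aggregation or confidence reports improve the rates?

**Theorem 5.1.** Let $T=1$, $\mathcal A=\{\pm1\}$ and $L=2^\ell\ge4$. Fix $K\ge1$ and $\gamma>0$. For all large $M$ and every randomized $K$-round protocol, there are instances of each of the following kinds. In both, the clients minimize (1) with the population risk in place of $\widehat R_i$.

(a) Assumption 3.1 holds with $f=0$, and
$$\mathbb E\,\mathrm{err}\ge\frac12\Big(\frac{L-2}{2L-2}\Big)^{(K-\ell)_+}-\gamma .$$

(b) Assumption 3.2 holds with probability at least $1-\gamma$, and
$$\mathbb E[\mathrm{err}-\mathrm{err}(a^*)]\ge\tfrac1{10}\min\{1,\sqrt{\ell/K}\}-\gamma .$$

The same families of clients force these errors even if the server may send each client $\exp(M^{1/4})$ contexts per round and also learns the optimal value of (1) for each.

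For $K\ge\ell$, the main term in (a) equals $L2^{-K-1}(1-\frac1{L-1})^{K-\ell}$. Theorem 4.1 gives $L2^{-K-1}$, so its leading constant is optimal when $K=o(L)$.

The last sentence of the theorem covers testing every query separately. It also covers *confidence margins*, the differences in the optimum of (1) when one answer is forced each way. These are the zero-temperature analogue of logits.

### 5.2 Is one round per step necessary?

**Theorem 5.2.** Let $L\ge2$ and $K<T$, and let $\mathcal A$ be finite. Every $K$-round protocol that lists at most $n$ items per round has
$$\mathbb E\,\mathrm{err}\ge1-(nT^3+1)/|\mathcal A|$$
on some instance satisfying Assumption 3.1 with $f=\gamma=0$. This holds even if the server knows who is reliable at each step and clients continue every listed item to a full trace.

**Corollary 5.3.** Let $L\ge4$, $\epsilon\le1/4$, $f=0$ and $\gamma=\epsilon/2$. Among protocols whose list sizes are bounded independently of $\mathcal A$, the number of rounds needed to guarantee expected error at most $\epsilon$ under Assumption 3.1 is
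$$\Theta\big(T+\log(L/\epsilon)\big).$$

### 5.3 Must contexts differ across clients?

**Theorem 5.4.** Let $T=1$, $\mathcal A=\{\pm1\}$, $1\le K<L$ and $\gamma>0$. For arbitrarily large $M$, every $K$-round protocol that sends one common context to all clients in each round has
$$\mathbb E\,\mathrm{err}\ge\frac{(L-K)(L-K-1)}{2L(L-1)}-\gamma$$
against some clients that satisfy Assumption 3.1 with $f=0$.

FERA and Fed-ICL both broadcast a common context. Under Assumption 3.1, such protocols need $\Omega(L)$ rounds to reach error $0.1$, whereas Algorithm 1 needs $\log_2L+O(1)$. The clients in this construction are deterministic, so their token entropies carry no information. They use the history of contexts and are not claimed to be ERM clients.

## 6 Conclusion

A server can recover multi-step reasoning from clients of unknown reliability in $\Theta(T+\log(L/\epsilon))$ rounds, using only their responses to challenges.

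The results are theoretical. We prove the behavioral conditions for ERM clients and have not tested them on language models. The statistical term in Proposition 3.3 is the local rate in $N$, not the pooled rate in $LN$, and is small only when $M\gg Ld$. Theorem 5.1 does not exclude clients that recognize their own domain by other means, such as a density model. The optimal rate for noisy multi-step reasoning remains open.

## A Additional Related Work

**Susceptibility as uncertainty.** Abbasi-Yadkori et al. (2024) detect epistemic uncertainty from a model's sensitivity to answers placed in its prompt. He et al. (2026) use debate logs, including changes of stance, to decide when to overturn a majority. Grouping clients by answer and confronting each with the other groups appears in FERA's self-critique step, which runs on the server. Mansour et al. (2008) combine source predictors using known source densities.

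**Proof techniques.** For two answers, $\phi$ is the square-root potential from boosting (Kearns and Mansour, 1996; Freund and Schapire, 1997). The expansion rule in Algorithm 2 resembles sequential decoding (Fano, 1963). Algorithm 3 is a dual decomposition driven by Hedge. Revealing one level of an instance per round follows Nemirovski (1994). The random walk in Appendix C.2 is in the spirit of Neyman's (2013) martingales of maximal variation.

## B Proofs in Sections 3 and 4

### B.1 Preliminaries for the Theoretical Analysis

We use two standard results.

*Hedge* (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Take $n$ experts, gains in $[-1,1]$ and $\eta=\sqrt{2\ln n/K}$. Exponential weights satisfy $\sum_kG_k(e)\le\sum_k\langle p_k,G_k\rangle+\sqrt{2K\ln n}$ for every expert $e$ and every sequence of gains.

*VC bounds* (Boucheron et al., 2005). Take $n$ independent samples and a class of events of VC dimension at most $d$. With probability $1-\delta$, uniformly over the class:

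- empirical and true probabilities differ by $O(\sqrt{(d+\log(2/\delta))/n})$;
- each is at most twice the other plus $O((d\log(2n)+\log(2/\delta))/n)$.

**Lemma B.1.** For finitely supported $x\ge0$, let $\phi(x)^2=\sum_{\{a,b\}:a\ne b}x_ax_b$. Suppose $\phi(x)>0$ and put $w_a=(\|x\|_1-x_a)/(2\phi(x))$. Then

(i) $\phi(x')\le\sum_aw_ax'_a$ for every finitely supported $x'\ge0$;

(ii) $\sum_aw_ax_a=\phi(x)$, and $w_ax_a\le\phi(x)/2$ for every $a$.

*Proof.* We have $\|x\|_2^2+2\phi(x)^2=\|x\|_1^2$. Cauchy–Schwarz, applied to $(x,\sqrt2\phi(x))$ and $(x',\sqrt2\phi(x'))$, gives
$$\langle x,x'\rangle+2\phi(x)\phi(x')\le\|x\|_1\|x'\|_1 .$$
This rearranges to (i). For (ii), $x_a(\|x\|_1-x_a)$ is the sum of the terms of $\phi(x)^2$ that involve $a$, and each term involves two answers. ∎

**Lemma B.2.** Suppose the contexts consist of challenges, with weight $w(u,a)\ge0$ for every holder of $a$ at $u$. Let $\bar n$ and $\bar n'$ count honest holders before and after the round. Then
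$$\sum_{u,a}w(u,a)\,\bar n'(u,a)\le\sum_uw(u,y(u))\,\bar n(u,y(u)).$$

*Proof.* The left side is the sum of $-C^i(v^i)$ over honest clients. The right side is the sum of $-C^i(y)$. Apply persuadability. ∎

### B.2 Proof of Proposition 3.3

Let $M_i$ be the number of queries with source $i$. Condition on the sources. Apply the VC bounds to each private sample and to each group of $M_i$ queries, each with failure probability $\delta/(4L)$.

(a) A minimizer $h$ of (1) satisfies
$$0\le M\lambda_i\widehat R_i(h)\le C(h)-C(h^*)<M\lambda_i/N .$$
This gives persuadability and $\widehat R_i(h)=0$. The second VC bound, applied to the private sample and then to the queries, gives
$$E_i(h)=O\big(M_i\bar d\log(2N)/N+\bar d\log(2M)\big).$$
A query is covered unless its source errs on it in some round. Summing over clients and rounds proves (a).

(b) The first VC bound gives
$$\sum_i\sup_{h\in\mathcal H_i}\big|E_i(h)-M\lambda_i\widehat R_i(h)\big|\le\sum_i\Big[O\big(\sqrt{M_i\bar d}\big)+|M_i-M\lambda_i|+O\big(M\lambda_i\sqrt{\bar d/N}\big)\Big].$$
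We have $\sum_i\sqrt{M_i}\le\sqrt{LM}$. The sum $\sum_i|M_i-M\lambda_i|$ has mean at most $\sqrt{LM}$. By McDiarmid's inequality it is $O(\sqrt{LM\bar d})$ with probability $1-\delta/2$. Comparing each minimizer of (1) with $h^*$ now gives Assumption 3.2, with $\gamma M$ equal to twice the displayed bound. ∎

### B.3 Proof of Theorem 4.1

Let $\Phi=\sum_u\phi(u)$. Since $2\phi^2=\|x\|_1^2-\|x\|_2^2\le L^2(1-1/|\mathcal A|)$, we have $\Phi\le\Lambda M$ after round 1.

**One round.** Primes denote values after the round, and $w=0$ wherever no challenge is made. Counts never increase. Hence items with $\phi=0$ keep $\phi'=0$, and $x'$ is supported on answers that were live.

Fix an item and write $y=y(u)$. At most $f$ holders are dishonest, so $x'_a\le\bar n'_a$ for every $a$. Lemma B.1(i) gives
$$\phi'\le\sum_aw_ax'_a\le\sum_aw_a\bar n'_a+w_y(x'_y-\bar n'_y).$$
Sum over items, apply Lemma B.2, and use $\bar n_y-\bar n'_y\le n_y-n'_y$:
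$$\Phi'\le\sum_uw_y\,(x'_y+n_y-n'_y).$$

Only items with $w_y>0$ contribute, and at these $y$ was live. If $y$ stays live, the bracket equals $x_y$. Otherwise it is at most $x_y+f$. At these items $\phi^2\ge\|x\|_1-x_y$, so $w_y\le\sqrt L/2$. By Lemma B.1(ii),
$$\Phi'\le\frac\Phi2+\frac{f\sqrt L}2\,\#\{u:\ y(u)\text{ stops being live in this round}\}.\tag{2}$$

**All rounds.** The correct answer stops being live at most once per query, and never at a covered query. After $K$ rounds, therefore,
$$\Phi\le\Lambda M2^{1-K}+\gamma Mf\sqrt L/2 .$$

Consider a covered query with $r$ live answers. One of them is correct, so the output errs with probability $1-1/r$. Also $\phi\ge\sqrt{r(r-1)/2}$. Since $8(r-1)\le r^3$ for every positive integer $r$, we get $1-1/r\le\phi/2$. Hence $\mathbb E\,\mathrm{err}\le\gamma+\Phi/(2M)$, as claimed. ∎

For the weaker condition in Section 4.4, the wrong challenged weight is $\sum_u(\phi-w_yx_y)\ge\Phi/2$. By Lemma B.1, $\Phi$ falls by at least the withdrawn weight, so $\Phi'\le(1-\kappa/2)\Phi$.

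### B.4 Proof of Theorem 4.2

**The beam is small.** Fix a query and a round. No candidate for opening is a prefix of another, and $\sum_a\rho_k(u,a)\le1$ at each open item. The priorities therefore sum to at most 1, so at most $B$ items are opened. Each query has at most $3TB=18LT^2/\epsilon$ open items.

**The normalizers are small.** In the following display, $u$ ranges over items listed before round $k$. Lemma B.2 gives
$$\sum_uS_k(u)=\sum_u\ \sum_{a:\,n_{k-1}(u,a)>0}\frac{S_{k-1}(u)}{n_{k-1}(u,a)}\,n_k(u,a)\le\sum_uS_{k-1}(u).$$
A newly listed item has $S_k(u)=1$. Thus the sum of $S_{3T}(u)$ over all open items is at most $3TBM$. By Markov's inequality, all but $\epsilon M/2$ queries satisfy
$$S_{3T}(u)\le6TB/\epsilon=B^2/L\quad\text{for all their open items }u.\tag{3}$$

**The correct trace is opened.** Fix a covered query satisfying (3), and let $u_0,\dots,u_{T-1}$ be the items on its correct trace. If $u_t$ is open, then $y(u_t)$ always has a holder. Taking the product over the rounds $k\le3T$ in which $u_t$ is listed, the counts telescope:
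$$\prod_k\rho_k(u_t,y(u_t))=\frac{n_{3T}(u_t,y(u_t))}{L\,S_{3T}(u_t)}\ge B^{-2}.\tag{4}$$

Suppose that $u_{T-1}$ is never opened. For $k=1,\dots,3T-1$, let $\mu_k$ be the priority of the first unopened item on the correct trace. It is the product of $\rho_k(u_t,y(u_t))$ over those $u_t$ listed in round $k$. All these factors are at most 1, so (4) gives
$$\prod_{k=1}^{3T-1}\mu_k\ge B^{-2T}.$$
Each round with $\mu_k\ge1/B$ opens a new item on the correct trace, so there are at most $T-2$ such rounds. At least $2T+1$ rounds thus have $\mu_k<1/B$. This contradicts the last display.

**The disputes are settled.** When step 2 begins, $\Phi\le3TBM\cdot L$. For $f=0$, inequality (2) reads $\Phi'\le\Phi/2$ and does not use coverage. It therefore applies to all open items, including those off the correct traces. At the end,
$$\Phi\le3TBML/B^2=\epsilon M/2 .$$
An item with two live answers has $\phi\ge1$, so at most $\epsilon M/2$ queries contain one.

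We have excluded at most $(\gamma+\epsilon)M$ queries. For every other query, each $u_t$ is open and $y(u_t)$ is its only live answer. The output is then the correct trace. ∎

### B.5 Proof of Theorem 4.3

Write $v^i_k$ for the replies in round $k$. By the choice of $\hat a_{k,m}$,
$$\langle p_{k,m},G_{k,m}\rangle=\sum_i\big[C^i(m,\hat a_{k,m})-C^i(m,v^i_{k,m})\big]\le\sum_i\big[C^i(m,a^*_m)-C^i(m,v^i_{k,m})\big].$$
Summing over $m$ and applying Assumption 3.2 gives
$$\sum_m\langle p_{k,m},G_{k,m}\rangle\le M\,\mathrm{err}(a^*)-\sum_iE_i(v^i_k)+\gamma M.\tag{5}$$

Fix $m$ and let $i=I_m$. We claim that some pair $e$ satisfies
$$\sum_k\big(\mathbf 1[v^i_{k,m}=y_m]-\mathbf 1[\hat a_{k,m}=y_m]\big)\le1+\sum_kG_{k,m}(e).\tag{6}$$

- Suppose client $i$ first answers $y_m$ in round $k_0$, and let $e=(i,j)$ be the pair for that answer. The terms on the left are at most 0 before round $k_0$, at most 1 in round $k_0$, and equal to $G_{k,m}(e)$ afterwards.
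- Suppose client $i$ never answers $y_m$. The left side is at most 0. The pair $(i,J)$ is never active, whether $J=K$ or $J=|\mathcal A|$, so its gains are all 0.

Apply the Hedge bound to (6) and sum over $m$:
$$\sum_k\Big[M\,\mathrm{err}(\hat a_k)-\sum_iE_i(v^i_k)\Big]\le M+M\sqrt{2K\ln(LJ)}+\sum_{k,m}\langle p_{k,m},G_{k,m}\rangle .$$
Substituting (5) cancels the terms $E_i(v^i_k)$. Dividing by $KM$ completes the proof. ∎

## C Proofs in Section 5

In each proof we draw a random instance, so some fixed instance attains the expected error. Put $\Delta=\lceil M^{2/3}\rceil$. Terms $o(\cdot)$ refer to $M\to\infty$ with $L,K$ fixed, uniformly over protocols. For a binary context $C$, let $b_m\in\arg\max_aC(m,a)$ be the *preferred answer* and let $c_m=|C(m,1)-C(m,-1)|$ be the *stake*.

### C.1 A Reduction to One Query

A *type* is a finitely valued random tuple $(I,y,a^*,\xi_1,\dots,\xi_K)$ with rational probabilities, where $I$ is uniform on the clients and $y,a^*\in\{\pm1\}$. Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. Suppose we are given $\mathcal F_k$-measurable signs $z^i_k$ for $k\le K$, and put $z^i_{K+1}=a^*$.

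**Lemma C.1.** Assume that, for every client $i$:

1. $\mathbb E[z^i_k\mid\mathcal F_{k-1}]=\mathbb E[a^*\mid\mathcal F_{k-1}]$ for $k\le K$;
2. $\Pr[z^i_k\ne y\mid I=i]$ is nondecreasing in $k\le K+1$.

Then there is a random family of population ERM clients, whose classes all contain $a^*$, against which every protocol allowed in Theorem 5.1 has
$$\mathbb E\,\mathrm{err}\ge\mathbb E\min_a\Pr[y\ne a\mid\mathcal F_K]-o(1).$$
Assumption 3.2 holds with $\gamma=o(1)$, with probability $1-o(1)$. If $z^I_k=y$ for all $k\le K+1$, then Assumption 3.1 holds with $f=0$ and $\gamma=o(1)$ for protocols that send each client one context per round.

*Proof.* **Construction.** Cut $[0,1)$ into $Z$ equal cells, and assign types to cells in their exact proportions and in uniformly random order. Then $I,y,a^*,z^i_k$ are functions on $[0,1)$. Let $P_i$ be the law of $(q,y(q))$ for uniform $q$ conditioned on $I(q)=i$, and let $\lambda_i=1/L$.

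As $Z\to\infty$, the joint law of the $M$ queries and their types converges in total variation to one in which the types are i.i.d. and independent of the queries. We take $Z$ large and work with that law.

*Level* $k$ of client $i$ consists of all functions that differ from $z^i_k$ on at most $r_k=(K+1-k)\Delta$ points. Let $\mathcal H_i$ be the union of levels $1,\dots,K+1$. Changing finitely many points does not change population risk, so risk is constant on each level. Ties in (1) go to the lowest level, and then to the lexicographically first answer vector.

**The assumptions.** Each reply differs from some $z^i_k$ on at most $K\Delta=o(M)$ queries. The law of large numbers for these finitely many functions gives Assumption 3.2, as in the proof of Proposition 3.3(b). If $z^I_k=y$ always, then all risks are zero and $y\in\mathcal H_i$, which gives persuadability. In that case at most $LK^2\Delta=o(M)$ queries are uncovered.

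**Best score in a level.** For a context $C$, let
$$N_k(s)=\#\{m:\ c_m>s,\ z^i_k(q_m)\ne b_m\}.$$
The best reply in level $k$ repairs the $r_k$ mismatches of largest stake. Its score is
$$C(b)-\int_0^\infty(N_k(s)-r_k)_+\,ds.\tag{7}$$

**One level per round.** Consider a *truncated* run, in which clients use only levels $1,\dots,k$ in round $k$. Its contexts in round $k$ are determined by the queries, the server's randomness, and the signals $\xi_1,\dots,\xi_{k-1}$ of all queries. Condition on these, and fix a client, one of its contexts, and a level $j>k$.

By condition 1 and the tower property, $z^i_k(q_m)$ and $z^i_j(q_m)$ have the same conditional law. So $N_k(s)-N_j(s)$ is a sum of at most $M$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $\Delta$ with probability at most $e^{-\Delta^2/(2M)}$.

As $s$ varies, at most $M$ nonempty sets $\{m:c_m>s\}$ arise. A union bound over these sets, clients, contexts, $k$ and $j$ gives total failure probability at most
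$$LK^2M\exp\big(M^{1/4}-M^{1/3}/2\big)=o(1).$$

Outside this event, $N_k(s)-r_k\le N_j(s)-r_j$ for all $s$. By (7) and condition 2, level $k$ is at least as good as every higher level in round $k$. By induction on rounds, the true run has the same replies and optimal values as the truncated run.

The truncated run's output depends on the types only through their signals. Its error is therefore at least the Bayes error given $\mathcal F_K$. ∎

### C.2 Proof of Theorem 5.1

Identify the clients with the vectors $i\in\{\pm1\}^\ell$. By Lemma C.1, it suffices to construct suitable types.

**Part (a).** Let $I$ and $y$ be independent and uniform, and put $a^*=y$. We use two kinds of step.

- A *split on coordinate $t$* has signal $\xi_k=yI_t$ and answers $z^i_k=\xi_ki_t$.
- A *stall* uses an independent coin with $\theta=(L-2)/(2L-2)$. With probability $\theta$, its signal is blank and $z^i_k=z^i_1$ for all $i$. Otherwise its signal reveals $(I,y)$, with $z^I_k=z^I_1$ and $z^i_k=-z^i_1$ for $i\ne I$.

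First split on coordinate 1. Then make $(K-\ell)_+$ stalls. Then split on coordinates $2,3,\dots$ until there are $K$ steps. Once $(I,y)$ has been revealed, all later steps instead have blank signals and $z^i_k=y$.

We always have $z^I_k=y$, so all risks are zero and condition 2 holds. After a revelation, condition 1 is immediate.

Before a revelation, $y$ is conditionally uniform, because $y,yI_1,\dots,yI_\ell$ are independent fair signs. For the same reason, each answer in a split has conditional mean zero. Before a stall, only $yI_1$ is known, so $I$ is conditionally uniform and
$$\mathbb E[z^i_k\mid\mathcal F_{k-1}]=z^i_1\big[\theta+(1-\theta)(2/L-1)\big]=0 .$$
This proves condition 1. No revelation occurs with probability $\theta^{(K-\ell)_+}$, and the Bayes error is then $1/2$.

**Part (b).** Let $\nu=\lceil\sqrt{2K/\ell}\rceil$, and let $\xi_1,\dots,\xi_K$ be independent fair signs. Define a martingale in $[-1,1]^\ell$ starting at $X_0=0$.

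- If $X_{k-1}$ is not a vertex, let $t$ be its first coordinate of absolute value below 1. Add $\xi_k/\nu$ to that coordinate and set $z^i_k=\xi_ki_t$.
- If $X_{k-1}$ is a vertex, set $X_k=X_{k-1}$ and $z^i_k=\xi_k$.

Given $\mathcal F_K$, draw $\beta\in\{\pm1\}^\ell$ with independent coordinates and mean $X_K$. Let $y$ be an independent fair sign and put $I=y\beta$. Finally, put $a^*=y\zeta$, where $\zeta$ is an independent sign of mean $1/(2\nu)$.

Both sides of condition 1 are zero. For condition 2, fix a coordinate and negate it in $X$, $\beta$ and $I$, along with the signs $\xi_k$ spent on it. This preserves the law and leaves $y$, $a^*$ and each $z^I_k$ unchanged. Hence $I$ is uniform and independent of these variables.

If step $k$ moves coordinate $t$, then $yz^I_k=\xi_k\beta_t$, and
$$\mathbb E[\xi_k\beta_t\mid\mathcal F_{k-1}]=\mathbb E[\xi_kX_{k,t}\mid\mathcal F_{k-1}]=1/\nu .$$
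If the walk has stopped, $yz^I_k=y\xi_k$ has conditional mean zero. Therefore
$$\mathbb E[yz^I_k]=\Pr[X_{k-1}\text{ is not a vertex}]/\nu,$$
which is nonincreasing in $k$. A vertex has squared norm $\ell$, while $\mathbb E\|X_{k-1}\|^2\le K/\nu^2\le\ell/2$. Markov's inequality gives $\mathbb E[yz^I_k]\ge1/(2\nu)=\mathbb E[ya^*]$. This proves condition 2.

The label $y$ is independent of $\mathcal F_K$, so the Bayes error is $1/2$. The reference has error $1/2-1/(4\nu)$. If $K\le\ell$, then $\nu\le2$. Otherwise $\nu\le(1+\sqrt2)\sqrt{K/\ell}$. In both cases $1/(4\nu)\ge\frac1{10}\min\{1,\sqrt{\ell/K}\}$. ∎

### C.3 Proofs of Theorem 5.2 and Corollary 5.3

Draw all values $y(u)$ independently and uniformly from $\mathcal A$. Client 1 answers $y(u)$ at items of even length, and client 2 does so at items of odd length. We say that the client *reads* $y(u)$. In every other case, a client gives the first maximizer of $C(u,\cdot)$ in a fixed order. Assumption 3.1 holds with $f=\gamma=0$. Even with full continuations, a client reads at most $nT$ values per round.

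Fix a query whose correct trace has items $u_0,u_1,\dots$. Let $A_k$ be the event that $y(u_k)$ is not read in rounds $1,\dots,k$. The event $A_0$ is certain.

Condition on the server's randomness and on all values other than $y(u_{k-1})$. This determines whether $A_{k-1}$ holds. On $A_{k-1}$, it also determines which items of length $k$ are read through round $k$, because the client that reads them never reads items of length $k-1$. There are at most $nT^2$ such items, and $u_k$ is uniform among $|\mathcal A|$ possibilities. Hence
$$\Pr[A_{k-1}\setminus A_k]\le nT^2/|\mathcal A| .$$
So $A_K$ fails with probability at most $nT^3/|\mathcal A|$. On $A_K$ the output does not depend on $y(u_K)$, and is correct with probability at most $1/|\mathcal A|$. This proves Theorem 5.2.

For the corollary, the upper bound is Theorem 4.2 with $\epsilon/2$ in place of $\epsilon$. Theorem 5.2 gives $K\ge T$. Next, use the instance of Theorem 5.1(a) for the first step, with $\ell=\lfloor\log_2L\rfloor$. Make the later steps constant and known to everyone, and let any extra clients maximize their context's score. Since $\theta\ge1/3$ and the slack in that theorem can be arbitrarily small, $K\ge\ell+\log_3(1/(2\epsilon))$. ∎

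### C.4 Proof of Theorem 5.4

Let $M$ be a multiple of $L(L-1)$, and assign each ordered pair of distinct clients to equally many queries. The first client of the pair *advocates* $+1$ and the second advocates $-1$. The labels $y_m$ are independent fair signs.

We maintain a set of *exposed* clients, initially empty. A query is *hidden* if neither of its advocates is exposed.

Given the common context, let $H$ consist of the $2\Delta$ hidden queries of largest stake, or all of them if there are fewer. Let $W$ be the total stake of the hidden queries outside $H$. Let $W_i$ be the part of this stake on which client $i$ advocates $-b_m$. Then $\sum_iW_i=W$, so at most one client has $W_i>W/2$. The replies are as follows.

- On queries that are not hidden, everyone answers $y_m$.
- On $H$, everyone answers $b_m$.
- On the other hidden queries, non-advocates answer $b_m$. Advocates give the answer they advocate, except that a client with $W_i>W/2$ answers $y_m$. That client then becomes exposed.

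Replies depend only on the labels of queries that are not hidden after the round. The hidden labels therefore remain independent fair signs given the server's view. At most $K$ clients are ever exposed, so the error is at least $\frac12\binom{L-K}2/\binom L2$.

**Coverage.** The advocate of $y_m$ answers correctly unless $m\in H$. At most $2K\Delta=o(M)$ queries are uncovered.

**Persuadability.** A newly exposed client answers $b_m$ or $y_m$ on every query, so it scores at least $C(y)$. Any other client agrees with $y$ on the queries that are not hidden. On the hidden queries it loses $W_i\le W/2$ relative to $b$. It remains to show that $y$ loses at least $W/2$ there.

Let $N(s)$ count the hidden queries of stake above $s$, and let $N_y(s)$ count those among them with $y_m\ne b_m$. By Hoeffding's inequality, with probability at least $1-KMe^{-2\Delta^2/M}$ we have $N_y(s)\ge N(s)/2-\Delta$ for all $s$ in all rounds. The loss of $y$ is then
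$$\int_0^\infty N_y(s)\,ds\ge\frac12\int_0^\infty(N(s)-2\Delta)_+\,ds=\frac W2 .$$

If the inequality for $N_y$ ever fails, let all clients answer $y$ from that round on. Assumption 3.1 then always holds, and the expected error changes by $o(1)$. ∎
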